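\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\g}{\mathfrak g}
\newcommand{\U}{\mathcal U}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\ad}{ad}

\subjclass[2020]{53C17, 49K30, 22E25}
\keywords{Length minimizers, tangent lines, Carnot--Carath\'eodory spaces, Carnot groups}

\begin{document}

\title[A short proof of the existence of tangent lines]{A short proof of the existence of tangent lines to Carnot--Carath\'eodory geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Monti, Pigati and Vittone proved that a length minimizer in a Carnot--Carath\'eodory space has, at each point, a blow-up which is a horizontal line. We give a short proof of this theorem in its full generality. Taylor's formula shows that the blow-ups of the control of a minimizer are minimizing in a Carnot group. In the group we argue by induction on the dimension, and the only correction of the end-point that we need is a single conjugation.
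\end{abstract}

\maketitle

\section{Introduction}

Throughout the paper $M$ is a connected smooth manifold of dimension $n$. It carries smooth vector fields $X_1,\dots,X_r$, $r\ge2$, which are linearly independent at each point and which, together with their iterated brackets, span every tangent space. A Lipschitz curve $\gamma:[a,b]\to M$ is \emph{horizontal}, with \emph{control} $h\in L^\infty([a,b];\R^r)$, if
\[
\dot\gamma(t)=\sum_{j=1}^r h_j(t)X_j(\gamma(t))\qquad\text{for a.e. }t.
\]
Its length is $L(\gamma):=\int_a^b|h|$, and it is \emph{parametrized by arclength} if $|h|=1$ a.e. The \emph{Carnot--Carath\'eodory distance} $d(x,y)$ is the infimum of the lengths of horizontal curves from $x$ to $y$. A curve attaining this infimum is a \emph{length minimizer}.

Length minimizers need not solve the geodesic equation \cite{Mon}, and it is now known that they need not be smooth \cite{CJM}. Even in Carnot groups there is no $\alpha>0$ for which all of them are $C^{1,\alpha}$ \cite{CLN}. Le Donne and Lokutsievskiy \cite{LL} prove $C^{1,1/8}$ regularity when the step is at most five, and they announce minimizers in higher step that are not differentiable at an interior point. Few results hold at every point of every space. One is the absence of corners, obtained by Hakavuori and Le Donne \cite{HL16} after work of Leonardi and Monti \cite{LM}. Our subject is a stronger one, due to Monti, Pigati and Vittone \cite{MPV}.

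To state it, we recall the definition of the tangent cone from \cite[Sections 2 and 3]{MPV2}. One uses exponential coordinates centered at $\gamma(t)$ and the associated anisotropic dilations $\Delta_\lambda$ of $\R^n$. The \emph{nilpotent approximation} is $M^\infty:=\R^n$ with the vector fields
\begin{equation}\label{eq:nilp}
X_j^\infty:=\lim_{\eta\downarrow0}X_j^\eta,\qquad\text{where }X_j^\eta:=\eta\,(\Delta_{1/\eta})_*X_j.
\end{equation}
The limit is locally uniform, and for $v\in\R^r$ the field $\sum_jv_jX_j^\infty$ is smooth and complete. Its integral curve starting at $0$ is the \emph{horizontal line} with control $v$. The \emph{tangent cone} $\Tan(\gamma;t)$ consists of the locally uniform limits of the curves $\Delta_{1/\eta_i}(\gamma(t+\eta_i\,\cdot))$ along sequences $\eta_i\downarrow0$.

\begin{theorem}[{\cite[Theorem 1.1]{MPV}}]\label{thm:main}
If $\gamma:[-T,T]\to M$ is a length minimizer parametrized by arclength and $t\in(-T,T)$, then there is a horizontal line in $\Tan(\gamma;t)$. More precisely, for some unit vector $v\in\R^r$ and some sequence $\eta_i\downarrow0$ the control $h$ of $\gamma$ satisfies
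\begin{equation}\label{eq:strong}
h(t+\eta_i\,\cdot)\to v\qquad\text{in }L^2_{\mathrm{loc}}(\R),
\end{equation}
and the horizontal line with control $v$ belongs to $\Tan(\gamma;t)$.
\end{theorem}

We give a simpler proof of this theorem. It also yields the version at end-points and the decay of the excess proved in \cite{MPV}; see Theorem \ref{thm:onesided} and Remark \ref{rem:excess}. The core is the following case, for which the definitions are recalled in Section \ref{sec:controls}.

\begin{theorem}\label{thm:group}
Let $u$ be the control of a horizontal curve $\R\to G$ in a Carnot group, parametrized by arclength and length minimizing on every compact interval. Then, for some sequence $\eta_i\downarrow0$, the functions $u(\eta_i\,\cdot)$ converge weakly-$*$ in $L^\infty$ to a constant unit vector.
\end{theorem}

We know of two earlier proofs of Theorem \ref{thm:main}. Both first show that minimality passes to the nilpotent approximation and then lift the limit curve to a Carnot group, with Lie algebra $\g_1\oplus\dots\oplus\g_s$; this reduction is the content of \cite{MPV2}. The proof in \cite{MPV} then shortens the curve and restores the end-point layer by layer. It uses $s$ nested scales and $r$ correction devices per layer, placed by means of a determinant estimate. The proof of Hakavuori and Le Donne \cite{HL23} is simpler, and it is the closest to ours. They show that blow-ups of a geodesic remain geodesics modulo the last layer $\g_s$. The error to be corrected is then an arbitrary element of $\g_s$. To correct it they choose $r+1$ points in general position, solve a linear system with bounds depending on the shape of this configuration, and insert $r$ conjugations \cite[Lemmas 2.4, 2.11, 2.20 and Proposition 2.24]{HL23}.

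We take two ideas from these works: the correction by conjugation \cite{LM,HL16}, and the observation that a central error costs nothing in a blow-up limit \cite{HL16,HL23}. The simplification comes from two changes.

First, we choose the correction before the error. We fix one vector $Y\in\g_{s-1}$ that does not commute with $\g_1$. If the curve commutes with $Y$, it lies in a proper subgroup. If it does not, conjugating a suitable arc by $\exp(\tau Y)$ moves its end-point along a central line, and we divide by \emph{that line only}. In both cases the dimension drops, so we can argue by induction on it. There is no configuration to select, no linear system to solve and no constant to estimate. In exchange, we do not obtain the quantitative results of \cite{HL23}, nor their bound on the number of successive blow-ups.

Second, we blow up the control instead of the space. Taylor's formula then leads from $M$ to a Carnot group in one step (Lemma \ref{lem:reduction}), and \eqref{eq:nilp} is needed only to read off the conclusion from \eqref{eq:strong}. Besides the basic properties of Carnot groups, the one result we quote is the classical H\"older estimate for $d$ \cite[Proposition 1.1 and Theorem 4]{NSW}: for every point of $M$ there are a coordinate neighborhood $\Omega$, an integer $m\ge1$ and a constant $C$ such that
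\begin{equation}\label{eq:holder}
d(x,y)\le C|x-y|^{1/m}\qquad\text{for all }x,y\in\Omega.
\end{equation}

\section{Controls, compactness and reduction to Carnot groups}\label{sec:controls}

This section fixes the notation and proves Lemma \ref{lem:reduction}, which transfers the problem from $M$ to a group. The letter $I$ always denotes a compact interval, of length $|I|>0$.

Let $\U$ be the closed unit ball of $L^\infty(\R;\R^r)$ with the weak-$*$ topology. It is compact and metrizable. For $u\in\U$ and $\eta>0$ we write $u^\eta(t):=u(\eta t)$.

\begin{definition}
A \emph{blow-up} of $u\in\U$ is a limit in $\U$ of $u^{\eta_i}$ along a sequence $\eta_i\downarrow0$.
\end{definition}

\begin{lemma}\label{lem:blowup}
Every $u\in\U$ has a blow-up, and a blow-up of a blow-up of $u$ is a blow-up of $u$.
\end{lemma}

\begin{proof}
The set of blow-ups of $u$ is $\bigcap_{\varepsilon>0}\overline{\{u^\eta:0<\eta<\varepsilon\}}$, so it is closed and nonempty. If it contains $w=\lim_i u^{\eta_i}$, then it contains $w^\lambda=\lim_i u^{\lambda\eta_i}$ for every $\lambda>0$, and hence every blow-up of $w$.
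\end{proof}

A \emph{Carnot group} of step $s\ge1$ is a connected and simply connected Lie group $G$ with Lie algebra $\g=\g_1\oplus\dots\oplus\g_s$, where $\g_s\ne0$, $[\g_1,\g_j]=\g_{j+1}$ for $j<s$, and $[\g_1,\g_s]=0$. We refer to \cite{LD} for the following standard facts. The map $\exp:\g\to G$ is a diffeomorphism, and $[\g_j,\g_k]=0$ if $j+k>s$. The \emph{dilation} $\delta_\lambda$ is the automorphism of $G$ whose differential is multiplication by $\lambda^j$ on $\g_j$. The map $\pi:G\to(\g_1,+)$ sending $\exp X$ to the component of $X$ in $\g_1$ is a homomorphism.

The first layer $\g_1$ carries a scalar product, and we regard it as a subspace of the Euclidean space $\R^r$. For $I=[a,b]$ and $u\in L^\infty(I;\g_1)$, let $\sigma:I\to G$ solve $\dot\sigma=(dL_\sigma)u$ with $\sigma(a)=1$, where $L_g$ is left translation by $g$. We denote its end-point by $E(u;I):=\sigma(b)$. The Carnot--Carath\'eodory distance of $g\in G$ from the identity is
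\begin{equation}\label{eq:norm}
\|g\|:=\inf\Big\{\int_0^1|w|\ :\ w\in L^\infty([0,1];\g_1),\ E(w;[0,1])=g\Big\}.
\end{equation}
This function is continuous, has compact sublevel sets, and satisfies
\[
\|gg'\|\le\|g\|+\|g'\|,\qquad\|g^{-1}\|=\|g\|,\qquad\|\delta_\lambda g\|=\lambda\|g\|.
\]

\begin{lemma}\label{lem:endpoint}
For $u\in\U$ with values in $\g_1$ the following hold:
\begin{itemize}
\item[(i)] $E(u;[a,c])=E(u;[a,b])\,E(u;[b,c])$ for $a<b<c$, and $\|E(u;I)\|\le|I|$;
\item[(ii)] $\pi(E(u;I))=\int_Iu$ and $\delta_{1/\eta}(E(u;\eta I))=E(u^\eta;I)$;
\item[(iii)] $E(u;I)$ depends continuously on $u$.
\end{itemize}
\end{lemma}

\begin{proof}
Statement (i) follows from left invariance and \eqref{eq:norm}. For (ii), if $\sigma$ has control $u$, then $\pi\circ\sigma$ has derivative $u$ and $\delta_{1/\eta}(\sigma(\eta\,\cdot))$ has control $u^\eta$. For (iii), let $u_k\to u$ in $\U$. The corresponding curves $\sigma_k:I\to G$ stay in a compact set by (i), so they are equi-Lipschitz in exponential coordinates. The integral form of their equation is linear in the control, so every uniform limit of a subsequence solves the equation with control $u$. Its solution is unique, and (iii) follows from the Arzel\`a--Ascoli theorem.
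\end{proof}

\begin{definition}\label{def:min}
A control $u\in\U$ is \emph{minimizing in $G$} if it takes values in $\g_1$ and $\|E(u;I)\|=|I|$ for every $I$.
\end{definition}

This is the hypothesis of Theorem \ref{thm:group}. By Lemma \ref{lem:endpoint}(i), only the inequality $\|E(u;I)\|\ge|I|$ ever needs to be checked.

The next proof uses the expansion in iterated integrals of Chen \cite{Chen} and Fliess \cite{Fli}. Comparing two curves that have the same iterated integrals is a familiar device in rough path theory; see \cite[Chapters 7 and 10]{FV}.

\begin{lemma}\label{lem:reduction}
Let $h$ be the control of a length minimizer $\gamma:[-T,T]\to M$ parametrized by arclength, extended by zero to $\R$. There is a Carnot group in which every blow-up of $h$ is minimizing.
\end{lemma}

\begin{proof}
Take $\Omega$ and $m$ as in \eqref{eq:holder} for the point $\gamma(0)$. Let $A$ be the algebra of real polynomials in noncommuting variables $e_1,\dots,e_r$, modulo the monomials of degree greater than $m$. The Lie algebra $\g\subset A$ generated by $e_1,\dots,e_r$ is stratified by the degree, with $\g_1=\R^r$, and $G:=\exp(\g)\subset A$ is a Carnot group under the product of $A$. In this group the equation defining $E$ reads $\dot\sigma=\sigma\sum_jw_je_j$. Solving it by iteration, we see that for $k\le m$ the coefficient of $e_{j_1}\cdots e_{j_k}$ in $E(w;[a,b])$ is
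\[
S_{j_1\dots j_k}:=\int_{a<t_1<\dots<t_k<b}w_{j_1}(t_1)\cdots w_{j_k}(t_k)\,dt_1\cdots dt_k.
\]

Now let $\kappa:[a,b]\to M$ be the horizontal curve with control $w$ and $\kappa(a)=x$. If $x$ is close to $\gamma(0)$ and $\int|w|$ is small, then $\kappa$ exists and stays in a fixed compact subset of $\Omega$. For every smooth function $f$ on $\Omega$,
\[
f(\kappa(t))=f(x)+\sum_{j=1}^r\int_a^tw_j(t')\,(X_jf)(\kappa(t'))\,dt'.
\]
Substituting this identity into itself $m$ times gives
\begin{equation}\label{eq:taylor}
f(\kappa(b))=f(x)+\sum_{k=1}^m\sum_{j_1,\dots,j_k}S_{j_1\dots j_k}\,(X_{j_1}\cdots X_{j_k}f)(x)+O\big(L(\kappa)^{m+1}\big).
\end{equation}
The remainder is a sum of $(m+1)$-fold integrals of $m+1$ components of $w$ against bounded derivatives of $f$, so its bound is uniform in $x$ and $w$. Taking for $f$ the coordinate functions, we conclude that $x$ and $E(w;[a,b])$ determine $\kappa(b)$ up to an error $O(L(\kappa)^{m+1})$.

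Let $u=\lim_ih^{\eta_i}$ be a blow-up of $h$, and suppose that $\|E(u;I)\|<\ell<|I|$ for some $I=[a,b]$ and some $\ell$. For $\eta=\eta_i$ with $i$ large, Lemma \ref{lem:endpoint} gives
\[
\|E(h;\eta I)\|=\eta\,\|E(h^\eta;I)\|<\eta\ell.
\]
So there is a control $w$ with $E(w;[0,1])=E(h;\eta I)$ and $\int_0^1|w|<\eta\ell$. Let $y$ be the end-point of the curve in $M$ that starts at $\gamma(\eta a)$ and has control $w$. Applying \eqref{eq:taylor} to this curve and to $\gamma|_{\eta I}$, we get $|y-\gamma(\eta b)|=O(\eta^{m+1})$. By the minimality of $\gamma$ and \eqref{eq:holder},
\[
\eta|I|=d(\gamma(\eta a),\gamma(\eta b))\le\eta\ell+d(y,\gamma(\eta b))\le\eta\ell+O(\eta^{1+1/m}).
\]
Since $\ell<|I|$, this is impossible for small $\eta$.
\end{proof}

\section{Correction by one conjugation}\label{sec:conj}

Let $G$ be a Carnot group of step $s\ge2$ and let $Z\in\g_s$. The subgroup $\exp(\R Z)$ is central, and $G/\exp(\R Z)$ is a Carnot group with Lie algebra $\g/\R Z$ and the same first layer as $G$. The end-point of a control in the quotient is the class of its end-point in $G$. Hence, by \eqref{eq:norm}, the class $\bar g$ of $g\in G$ has norm
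\begin{equation}\label{eq:quot}
\|\bar g\|=\inf_{\tau\in\R}\|g\exp(\tau Z)\|.
\end{equation}

\begin{lemma}\label{lem:conj}
Let $u$ be minimizing in a Carnot group $G$ of step $s\ge2$. Let $Y\in\g_{s-1}$ and $a<0<b$, and set
\[
Z:=\Big[Y,\int_a^bu\Big]\in\g_s.
\]
Then every blow-up of $u$ is minimizing in $G/\exp(\R Z)$.
\end{lemma}

\begin{proof}
Write $g:=E(u;[a,b])=\exp X$. The component of $X$ in $\g_1$ is $\int_a^bu$, and $Y$ commutes with the other components. So $[Y,X]=Z$, and since $Z$ is central we have, for every $\tau\in\R$,
\begin{equation}\label{eq:conj}
\exp(\tau Y)\,g\exp(-\tau Y)=\exp(e^{\tau\ad Y}X)=\exp(X+\tau Z)=g\exp(\tau Z).
\end{equation}

Let $I\subset(a,b)$. By Lemma \ref{lem:endpoint}(i), $g=p\,E(u;I)\,q$ with $\|p\|+\|q\|\le b-a-|I|$. As $\exp(\tau Z)$ commutes with $q$, \eqref{eq:conj} can be rewritten as
\[
g=\exp(-\tau Y)\cdot p\cdot\big(E(u;I)\exp(\tau Z)\big)\cdot q\cdot\exp(\tau Y).
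\]
We have $\|g\|=b-a$ because $u$ is minimizing, so the triangle inequality gives
\begin{equation}\label{eq:triangle}
|I|\le\|E(u;I)\exp(\tau Z)\|+2\,\|\exp(\tau Y)\|.
\end{equation}

Now let $I$ and $\tau$ be arbitrary. For small $\eta>0$ we have $\eta I\subset(a,b)$, so \eqref{eq:triangle} holds for $\eta I$ and $\eta^s\tau$. We divide it by $\eta$, which amounts to applying $\delta_{1/\eta}$ inside the norms. Since $Z\in\g_s$ and $Y\in\g_{s-1}$, the result is
\[
|I|\le\|E(u^\eta;I)\exp(\tau Z)\|+2\,\|\exp(\eta\tau Y)\|.
\]
The last term tends to $0$ with $\eta$. Every blow-up $w$ of $u$ takes values in $\g_1$, and by Lemma \ref{lem:endpoint}(iii) it therefore satisfies $|I|\le\|E(w;I)\exp(\tau Z)\|$ for all $I$ and $\tau$. By \eqref{eq:quot}, $w$ is minimizing in the quotient.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

We begin with Carnot groups, then treat a general space, and finally state the version at end-points.

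\begin{proof}[Proof of Theorem \ref{thm:group}]
We show, by induction on $\dim G$, that if $u$ is minimizing in $G$, then some blow-up of $u$ is a constant unit vector.

If $G$ has step $1$, which includes the case $\dim G=1$, then $G$ is a Euclidean space and $|\int_Iu|=|I|$ for every $I$. Since $|u|\le1$, the control $u$ is itself a constant unit vector.

Suppose that $G$ has step $s\ge2$. As $[\g_{s-1},\g_1]=\g_s\ne0$, we can fix $Y\in\g_{s-1}$ such that
\[
V:=\{X\in\g_1:[Y,X]=0\}
\]
is a proper subspace of $\g_1$.

\smallskip
\emph{Case 1: $\int_a^bu\in V$ for all $a<0<b$.} Differentiating in $a$ and in $b$, we find that $u(t)\in V$ for a.e.\ $t$. The Lie algebra generated by $V$ is stratified with first layer $V$, so it defines a Carnot subgroup $H$ with $\dim H<\dim G$. A control with values in $V$ has the same end-point in $H$ as in $G$, and for $H$ the infimum in \eqref{eq:norm} is taken over fewer controls. Hence $u$ is minimizing in $H$, and the inductive hypothesis applies.

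\smallskip
\emph{Case 2: $\int_a^bu\notin V$ for some $a<0<b$.} Then $Z:=[Y,\int_a^bu]\ne0$. Let $w$ be any blow-up of $u$. By Lemma \ref{lem:conj}, $w$ is minimizing in $G/\exp(\R Z)$, which has dimension $\dim G-1$. By the inductive hypothesis some blow-up of $w$ is a constant unit vector, and by Lemma \ref{lem:blowup} it is also a blow-up of $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
After translating time and shortening the interval, we have $t=0$. Extend $h$ by zero to $\R$ and let $u$ be a blow-up of $h$. By Lemma \ref{lem:reduction} and Theorem \ref{thm:group}, a constant unit vector $v$ is a blow-up of $u$. By Lemma \ref{lem:blowup}, $h^{\eta_i}\to v$ in $\U$ for some $\eta_i\downarrow0$. For every $I$ we then have
\[
\int_I|h^{\eta_i}-v|^2\le2|I|-2\int_I\langle h^{\eta_i},v\rangle\longrightarrow0,
\]
which is \eqref{eq:strong}.

The rest is continuous dependence for ordinary differential equations. Let $\kappa$ be the horizontal line with control $v$, and let $\gamma_i:=\Delta_{1/\eta_i}(\gamma(\eta_i\,\cdot))$. Then $\gamma_i(0)=\kappa(0)=0$ and $\dot\gamma_i=\sum_jh_j^{\eta_i}X_j^{\eta_i}(\gamma_i)$. Fix $R>0$. By \eqref{eq:nilp}, at almost every time in $[-R,R]$ at which $|\gamma_i-\kappa|\le1$ we have
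\[
|\dot\gamma_i-\dot\kappa|\le C|\gamma_i-\kappa|+C|h^{\eta_i}-v|+\varepsilon_i,
\]
where $C$ does not depend on $i$ and $\varepsilon_i\to0$. Gronwall's inequality and \eqref{eq:strong} show that $\gamma_i\to\kappa$ uniformly on $[-R,R]$. Thus $\kappa\in\Tan(\gamma;0)$.
\end{proof}

For a curve defined on $[0,T]$, the cones $\Tan^+(\gamma;0)$ and $\Tan^-(\gamma;T)$ are defined like $\Tan(\gamma;t)$, with limit curves on $[0,\infty)$ and $(-\infty,0]$ respectively.

\begin{theorem}[\cite{MPV}]\label{thm:onesided}
If $\gamma:[0,T]\to M$ is a length minimizer parametrized by arclength, then there is a horizontal half-line in $\Tan^+(\gamma;0)$ and there is one in $\Tan^-(\gamma;T)$.
\end{theorem}

\begin{proof}
By reversing time it suffices to consider $t=0$. We repeat the arguments above with controls defined on $[0,\infty)$ and intervals $I\subset[0,\infty)$, taking $a=0$ in Lemma \ref{lem:conj} and in Cases 1 and 2. Inequality \eqref{eq:triangle} now holds for all $I\subset[0,b)$, with $p=1$ when $0\in I$, and every $I$ satisfies $\eta I\subset[0,b)$ for small $\eta$. In Case 1 we differentiate in $b$ only. Nothing else changes.
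\end{proof}

\begin{remark}\label{rem:excess}
The second main result of \cite{MPV}, Theorem 1.2 there, says that for a length minimizer in a Carnot group the \emph{excess}
\[
\Exc(\gamma;[-\eta,\eta]):=\min_{|\nu|=1}\Big(\frac1{2\eta}\int_{-\eta}^\eta\langle\nu,h(t)\rangle^2\,dt\Big)^{1/2}
\]
tends to $0$ along some sequence $\eta_i\downarrow0$. This follows from \eqref{eq:strong}, in any Carnot--Carath\'eodory space, by choosing $\nu$ orthogonal to $v$.
\end{remark}

\end{document}
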